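\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}

\title{Identification and Estimation of Causal Estimands without Completeness when the Confounder and Outcome Are Missing Not at Random}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a confounder and the outcome are both missing not at random, Ria, Islam and Latif (2026) identify the average treatment effect and the natural direct and indirect effects under six missingness mechanisms by assuming completeness. If each variable drives its own missingness, they need completeness in both directions, so two discrete variables must have equally many categories. We remove completeness and give necessary and sufficient conditions for identifying these effects under all six mechanisms, for discrete or continuous confounders and outcomes. The average treatment effect can be identified when completeness fails in both directions, even if neither the confounder distribution nor the conditional effect is identified. The known criterion for a single incomplete variable, applied to each variable in turn, is not sufficient. A condition linking the treatment arms is needed for the average treatment effect, and a nonlinear condition is needed for mediation. For finite tables in which both variables drive their own missingness, identification can be decided in polynomial time, but the sharp bounds are NP-hard to compute. For a continuous confounder and a finitely valued outcome, we give the sharp bounds on the mediation effects. We also construct a multiply robust estimator of the average treatment effect and give conditions under which it is efficient.
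\end{abstract}

\section{Introduction}

Observational studies learn causal effects by adjusting for confounders. The usual targets are the average treatment effect (ATE) and its two parts, the natural direct effect (NDE) and the natural indirect effect (NIE). Adjustment becomes difficult when data are missing not at random (MNAR), so that the chance of recording a value depends on something unrecorded. In a study of education and depression, for example, income may be withheld because it is high and a depression score because it is severe. A variable that drives its own missingness is called self-censored.

Work on this problem usually recovers a whole distribution through a completeness condition, which says that an integral equation has only one solution. Following Ding and Geng (2014), Yang et al.\ (2019) identified the ATE in this way for MNAR confounders and a fully observed outcome. Sun and Liu (2021) gave semiparametric estimators for that setting, and Pe\~na (2025) gave bounds that are not sharp. Y.~Li et al.\ (2023) treated several self-censored variables, with one completeness condition for each. Zuo and Yang (2026) identified conditional effects when covariates, treatment and outcome are all incomplete. They use completeness for a self-censored outcome, except at a null effect. In mediation analysis, Zuo et al.\ (2025) studied an MNAR mediator and outcome, and Shan et al.\ (2024) studied MNAR confounders with a shadow variable.

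Our starting point is Ria et al.\ (2026), who allow both the confounder and the outcome to be MNAR. Their six theorems identify the joint distribution under six mechanisms, three of which include a mediator. All six assume completeness. Their Theorems 3 and 6, which cover two self-censored variables and support their data analysis, assume it in both directions. This excludes a binary outcome with a richer confounder, and also a binary confounder with a richer outcome. They name the reliance on completeness as a limitation and leave semiparametric estimation open.

Completeness is not needed for a \emph{linear} functional of the solution to \emph{one} equation. Such a functional is identified when it annihilates the null space of the equation (Severini and Tripathi, 2006). W.~Li et al.\ (2023) developed this principle for means with a fully observed shadow variable, and Chen et al.\ (2026) obtained sharp bounds in that setting by linear programming. These results do not settle the present problem. With two self-censored variables the ATE is bilinear in the solutions of two equations, and the mediation effects involve ratios of the solutions.

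Our objective is to determine exactly when the effects are identified in the six models of Ria et al.\ (2026). The main results are Theorem~\ref{thm:ate}, for the ATE, and Theorem~\ref{thm:med}, for the mediation effects. Their conditions are necessary and sufficient, and are strictly weaker than completeness. Each contains a condition that has no counterpart in the linear theory. Theorems~\ref{thm:hard} and~\ref{thm:bounds} concern sharp bounds when identification fails, and Theorem~\ref{thm:est} gives a semiparametric estimator of the ATE with two self-censored variables.

Section 2 defines the estimands. Section 3 contains the identification and estimation results with their proofs. Section 4 works through examples, and Section 5 discusses the scope of the results.

\section{Causal Estimands}

Let $A$ be a binary treatment and $Y$ a real outcome. The confounder $X$ takes values in a standard Borel space. It may be a vector, which is then observed or missing as a whole. A mediator $M$, when present, takes finitely many values. Put $S=A$ without a mediator and $S=(A,M)$ with one, and write
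\[
e_s(x)=P(S=s\mid X=x),\qquad \mu_s(x)=E(Y\mid S=s,X=x).
\]
We assume $e_s>0$. Relations between functions are understood almost surely.

\subsection{Average Treatment Effect}

Under consistency and unconfoundedness given $X$, the ATE is
\[
\tau=E\{Y(1)-Y(0)\}=E\{\delta(X)\},\qquad \delta=\mu_1-\mu_0 .
\]

\subsection{Natural Direct and Indirect Effects}

The NDE is $E\{Y(1,M(0))-Y(0,M(0))\}$ and the NIE is $E\{Y(1,M(1))-Y(1,M(0))\}$. Under consistency and sequential ignorability, the mediation formula (Pearl, 2001; Imai et al., 2010) expresses each of them, and their sum, as
\begin{equation}\label{eq:psi}
\psi=E\{\bar f_0(X)+\bar f_1(X)\},\qquad \bar f_a=\frac{1}{e_a}\sum_m e_{am}f_{am},\qquad e_a=\sum_m e_{am}.
\end{equation}
The array $f=(f_{am})$ is given in Table~\ref{tab:f}.

\begin{table}[ht]
\centering
\caption{The array $f$ for each effect.}\label{tab:f}
\begin{tabular}{lcc}
\toprule
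Effect & $f_{0m}$ & $f_{1m}$\\
\midrule
NDE & $\mu_{1m}-\mu_{0m}$ & $0$\\
NIE & $-\mu_{1m}$ & $\mu_{1m}$\\
Total effect & $-\mu_{0m}$ & $\mu_{1m}$\\
\bottomrule
\end{tabular}
\end{table}

Every law of $(S,X,Y)$ arises from structural equations with independent errors. The causal assumptions therefore do not restrict this law, and it suffices to study $\tau$ and $\psi$ as functionals of it.

\section{Identification and Estimation with Incomplete Confounder and Outcome}

We observe $S$ and the indicators $R^X,R^Y$, together with $X$ if $R^X=1$ and $Y$ if $R^Y=1$. In all the mechanisms,
\[
P(R^X=1\mid S=s,X,Y)=\pi_s(X).
\]
The six mechanisms of Ria et al.\ (2026) are the following three alternatives, each taken with $S=A$ and with $S=(A,M)$.

\begin{assumption}[Mechanisms I and IV]\label{a1}
$P(R^Y=1\mid S=s,X,Y,R^X)=\rho_s(R^X)$.
\end{assumption}
\begin{assumption}[Mechanisms II and V]\label{a2}
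$P(R^Y=1\mid S=s,X,Y,R^X)=\rho_s(X)$.
\end{assumption}
\begin{assumption}[Mechanisms III and VI]\label{a3}
$P(R^Y=1\mid S=s,X,Y,R^X)=\rho_s(Y)$.
\end{assumption}

Let $E_s$ denote expectation when $X$ has its marginal law and $(Y,R^Y)$ has its conditional law given $S=s$ and $X$. When $S=A$, the law of $(X,Y)$ under $E_a$ is that of $(X,Y(a))$. We work in either of two classes of laws.
\begin{itemize}
\item[(C1)] The response probabilities $\pi$ and $\rho$ are positive, as in Ria et al.\ (2026). In results about effects, $Y$ is bounded, so that all the means exist.
\item[(C2)] The response probabilities are bounded away from zero, by a constant that may depend on the law, and $E_s|Y|<\infty$ for all $s$.
\end{itemize}
Each result holds in both classes unless we say otherwise.

\begin{definition}
Fix a mechanism and a class containing the true law $P$. A law $Q$ with that mechanism and in that class is \emph{compatible} if it has the same observed-data law as $P$. The values of an effect over all compatible laws form its \emph{identified set}, and the effect is \emph{identified} if this set is a point. We call $P$ \emph{interior} if $e_s,\pi_s,1-\pi_s,\rho_s$ and $1-\rho_s$ are all bounded away from zero.
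\end{definition}

Put $W=Y$ under Assumption~\ref{a1}, and $W=(R^YY,R^Y)$ under Assumptions~\ref{a2} and~\ref{a3}. Under Assumption~\ref{a3}, $E_s\{h(X)\mid W\}=0$ is equivalent to $E_s\{h(X)\mid Y\}=0$, because $R^Y$ is independent of $X$ given $Y$ and $\rho_s>0$. Define the following sets of integrable functions:
\begin{align*}
\cH_s&=\{h:\ E_s\{h(X)\mid W\}=0,\ \ h\ge -e_s(1-\pi_s)\},\\
\cV_s&=\{v:\ E_s\{v(Y)\mid X\}=0,\ \ v\ge -(1-\rho_s)\}\quad\text{under Assumption~\ref{a3}}.
\end{align*}
Under Assumptions~\ref{a1} and~\ref{a2}, set $\cV_s=\{0\}$. In class (C2), also require $h/e_s$ and $v$ to be bounded. These sets are convex and contain zero. Write $\cH=\prod_s\cH_s$ and $\cV=\prod_s\cV_s$.

\begin{theorem}\label{thm:laws}
Under each mechanism, the distributions of $(S,X,Y)$ under compatible laws are exactly
\begin{equation}\label{eq:Q}
Q(S=s,dx,dy)=\{e_s(x)+h_s(x)\}\{1+v_s(y)\}\,P(dx)\,P(dy\mid s,x),\qquad h\in\cH,\ v\in\cV .
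\end{equation}
Under this law, $Q(S=s,dx)=(e_s+h_s)P(dx)$ and the outcome regression is $\mu_s+K_sv_s$, where
\[
(K_sv)(x)=E_s\{Yv(Y)\mid X=x\}.
\]
\end{theorem}

\begin{proof}
Write $u=h_S(X)/e_S(X)$ and $v=v_S(Y)$. The constraints defining $\cH$ become $E(u\mid S,W)=0$ and $1+u\ge\pi$. Let $\pi',\rho'$ denote the response probabilities under $Q$.

Suppose first that Assumption~\ref{a3} holds. The observed law determines, and by subtraction is determined by, four measures: the law of $S$, that of $(S,X,Y)$ on $\{R^X=R^Y=1\}$, that of $(S,X)$ on $\{R^X=1\}$, and that of $(S,Y)$ on $\{R^Y=1\}$. Equality of the second measure means $\pi'\rho'\,dQ=\pi\rho\,dP$. This is \eqref{eq:Q} with
\begin{equation}\label{eq:uv}
1+u=\pi/\pi',\qquad 1+v=\rho/\rho' .
\end{equation}
The third measure under $Q$ then has density $\pi E(1+v\mid S,X)$ with respect to the $P$-law of $(S,X)$. It is unchanged exactly when $E(v\mid S,X)=0$. In the same way, the fourth is unchanged exactly when $E(u\mid S,Y)=0$. These two equations give $E\{(1+u)(1+v)\mid S\}=1$, so $Q$ is a probability law and the law of $S$ is unchanged.

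Now suppose that Assumption~\ref{a1} or~\ref{a2} holds. The units with $R^X=1$ determine the measure $\pi\,dP$ on $(S,X)$, the law of $Y$ given $(S,X)$, and $\rho_s(1)$ or $\rho_s(x)$, respectively. Under Assumption~\ref{a1}, $\rho_s(0)=P(R^Y=1\mid S=s,R^X=0)$ is also observed, or is immaterial if the conditioning event is null. A compatible law therefore has the form \eqref{eq:Q}--\eqref{eq:uv} with $v=0$. Every law of this form agrees with $P$ on $\{R^X=1\}$.

The observed law on $\{R^X=0\}$ carries the same information as the law of $(S,W)$ on that event. This is immediate under Assumption~\ref{a2}. Under Assumption~\ref{a1} it holds because $Y$ is revealed there with the known positive probability $\rho_s(0)$. So $Q$ is compatible exactly when the law of $(S,W)$ is unchanged. Since the law of $W$ given $(S,X)$ is the same under $P$ and $Q$, this means $E(u\mid S,W)=0$.

In every case, \eqref{eq:uv} shows that the inequalities defining $\cH$ and $\cV$ say $\pi',\rho'\le1$. In class (C2), $\pi'$ and $\rho'$ are bounded away from zero exactly when $u$ and $v$ are bounded. The last assertion follows from $E_s(v_s\mid X)=0$.
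\end{proof}

Ria et al.\ (2026) impose completeness on observed densities that differ from those under $E_s$ by positive factors in $x$ alone or $y$ alone. Their conditions therefore force $\cH=\{0\}$ and $\cV=\{0\}$. Their six theorems follow, and all the identification criteria below hold trivially in that case.

Write $f\perp\cH_s$ if $E\{f(X)h(X)\}=0$ for all $h\in\cH_s$, and $g\perp\cV_s$ if $E_s\{g(Y)v(Y)\}=0$ for all $v\in\cV_s$. These relations can be expressed through bridge functions, by the duality used in Severini and Tripathi (2006) and W.~Li et al.\ (2023). With closures taken in $L^1$ under $E_s$, let
\[
\cB_s=\operatorname{cl}\big\{E_s\{b(W)\mid X\}: b\text{ bounded}\big\},\qquad
\cC_s=\operatorname{cl}\big\{E_s\{c(X)\mid Y\}: c\text{ bounded}\big\}.
\]

\begin{lemma}\label{lem:bridge}
If $f=E_s\{b(W)\mid X\}$ for a bounded $b$, then $f\perp\cH_s$. In class (C2), $f\in\cB_s$ implies $f\perp\cH_s$, and the converse holds for integrable $f$ if $P$ is interior. Under Assumption~\ref{a3}, the corresponding statements hold for $\cC_s$ and $\cV_s$.
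\end{lemma}

\begin{proof}
For $h\in\cH_s$ we have $E(fh)=E_s(bh)=0$. In class (C2), $h$ is bounded, so the equality passes to $L^1$ limits. If $f\notin\cB_s$, the Hahn--Banach theorem gives a bounded $h$ with $E(fh)\ne0$ and $E_s(bh)=0$ for every bounded $b$. If $P$ is interior, a small multiple of $h$ lies in $\cH_s$. The argument for $\cV_s$ is the same.
\end{proof}

\subsection{Average Treatment Effect}

In this subsection $S=A$.

\subsubsection{Identification under Mechanisms I--III}

Let $y$ also denote the identity function of the outcome.

\begin{theorem}\label{thm:ate}
Under each of Mechanisms I--III, the ATE is identified if and only if, for $a=0,1$,
\begin{itemize}
\item[(i)] $\delta\perp\cH_a$;
\item[(ii)] $y\perp\cV_a$;
\item[(iii)] $K_av\perp\cH_{1-a}$ for every $v\in\cV_a$.
\end{itemize}
For an interior law in class (C2) under Mechanism III, these conditions say that $\delta\in\cB_a$, that $y\in\cC_a$, and that $K_av\in\cB_{1-a}$ for every bounded $v$ with $E_a\{v(Y)\mid X\}=0$.
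\end{theorem}

\begin{proof}
By Theorem~\ref{thm:laws},
\[
\tau(Q)=E\{(1+h_0+h_1)(\delta+K_1v_1-K_0v_0)\}.
\]
Since $v_a\ge-1$ and $E_a(v_a\mid X)=0$, we have $E_a(|v_a|\mid X)\le2$. All the products below are therefore integrable in either class. Under Mechanism III, conditioning on $Y$ gives
\[
E(h_aK_av_a)=E_a\{h_a(X)\,Yv_a(Y)\}=0 .
\]
Under the other mechanisms this holds because $v_a=0$. Hence
\begin{equation}\label{eq:ate}
\begin{split}
\tau(Q)-\tau(P)={}&E\{(h_0+h_1)\delta\}+E_1(Yv_1)-E_0(Yv_0)\\
&+E(h_0K_1v_1)-E(h_1K_0v_0).
\end{split}
\end{equation}
Conditions (i)--(iii) make every term zero. Conversely, suppose that \eqref{eq:ate} vanishes on $\cH\times\cV$. The four functions $h_0,h_1,v_0,v_1$ vary independently, and each may be zero. Keeping only $h_a$ gives (i), and keeping only $v_a$ gives (ii). Keeping only $h_{1-a}$ and $v_a$ then gives (iii). The last statement follows from Lemma~\ref{lem:bridge} and the linearity of $K_a$.
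\end{proof}

The criterion gives the same answer at every compatible law, so it is a property of the observed distribution. Under Mechanisms I and II only (i) remains, and it is an instance of the known linear criterion. Under Mechanism III, if either of the two completeness conditions holds in both arms, then (iii) is automatic, and the other is replaced by a condition on one function per arm.

Condition (iii) concerns the case in which both fail. One perturbation then changes the regression in one arm, another changes the confounder distribution in the other arm, and together they can move the ATE although neither does alone.

\subsubsection{Sharp Bounds under Mechanism III}

By \eqref{eq:ate}, the identified set is the range of an explicit function on $\cH\times\cV$. It is an interval, since $(h,v)$ can be scaled continuously to zero. The next theorem shows that (iii) cannot be omitted. It also shows that, unless $\mathrm P=\mathrm{NP}$, the linear programs of Chen et al.\ (2026) have no polynomial-time analogue here.

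\begin{theorem}\label{thm:hard}
Consider Mechanism III with finitely valued $X$ and $Y$, where the outcome values and observed probabilities are rational.
\begin{itemize}
\item[(a)] Whether the ATE is identified can be decided in polynomial time.
\item[(b)] From a simple graph with $n$ vertices one can construct, in polynomial time, an interior law satisfying (i) and (ii) whose identified set is
\[
\Big[-\frac{n+4\kappa}{22n^3},\ \frac{n+4\kappa}{22n^3}\Big],
\]
where $\kappa$ is the size of a maximum cut. Computing the sharp bounds is therefore NP-hard.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:uv}, the inverse response probabilities $\alpha=1/\pi'$ and $\beta=1/\rho'$ of compatible laws range independently over the polytopes
\begin{equation}\label{eq:poly}
\{\alpha\ge1: E(R^X\alpha\mid S,W)=1\},\qquad \{\beta\ge1: E(R^Y\beta\mid S,X,R^X=1)=1\}.
\end{equation}
Both are determined by the observed law. Linear programming finds a point and the affine hull of each in polynomial time. This gives a compatible law and bases for the spans of its sets $\cH_a$ and $\cV_a$. Conditions (i)--(iii) are linear or bilinear, so they can be checked on these bases.

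(b) Let $\Lambda=I+L$, where $L$ is the Laplacian of the graph. Divide $\{1,\dots,4n\}$ into $n$ consecutive blocks of length four. Let $w_j,z_j\in\mathbb R^{4n}$ vanish off block $j$ and equal
\[
(1,-1,-1,1)\quad\text{and}\quad(-1,3,-3,1)
\]
on it, respectively. These $2n$ vectors are orthogonal to each other, to $\mathbf 1$, and to $y=(1,\dots,4n)^\top$. Moreover $|w_j|^2=4$, $|z_j|^2=20$, and $z_j^\top(y\circ w_j)=6$, where $\circ$ is the entrywise product. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $\mathbf 1$ and all the $w_j,z_j$. Define
\[
G_0=\Pi+\sum_{i,j}\Lambda_{ij}z_iz_j^\top,\qquad
G_1=\Pi+\sum_{i,j}\Lambda_{ij}w_iz_j^\top,\qquad
T_a=\frac1{4n}\Big(\mathbf 1\mathbf 1^\top+\frac{G_a}{11n}\Big).
\]
The entries of $G_a$ are at most $1+9n$ in absolute value, and its rows and columns sum to zero. Thus $T_a$ is doubly stochastic with positive entries. Take $X$ uniform on $\{1,\dots,4n\}$, put $e_a=\pi_a=\rho_a=1/2$, and let row $x$ of $T_a$ be the law of $Y$ given $A=a,X=x$.

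Since $\Lambda$ is invertible,
\[
\ker T_0=\ker T_1=\ker T_0^\top=\operatorname{span}\{w_j\},\qquad \ker T_1^\top=\operatorname{span}\{z_j\}.
\]
The inequality constraints are $h_a\ge-1/4$ and $v_a\ge-1/2$. The elements of $\cH\times\cV$ are therefore
\[
h_0=\tfrac14\sum_i p_iw_i,\quad h_1=\tfrac1{12}\sum_i p_i'z_i,\quad
v_1=\tfrac12\sum_j q_jw_j,\quad v_0=\tfrac12\sum_j q_j'w_j,
\]
with $p,p',q,q'\in[-1,1]^n$. We have $T_0y=T_1y$, so $\delta=0$, $\tau(P)=0$ and (i) holds. Condition (ii) holds because $Y$ is uniform in each arm and $w_j^\top y=0$. Using $K_av=T_a(y\circ v)$ in \eqref{eq:ate} gives
\[
\tau(Q)=\frac{3\,p^\top\Lambda q-5\,p'^\top\Lambda q'}{176\,n^3}.
\]

The last step is the familiar link between this bilinear maximum and cuts (compare Rohn, 2000). As $\Lambda$ is positive definite, the Cauchy--Schwarz inequality and convexity give
\[
\max_{p,q\in[-1,1]^n}p^\top\Lambda q=\max_{p\in\{-1,1\}^n}\Big\{n+\sum_{\text{edges }ij}(p_i-p_j)^2\Big\}=n+4\kappa .
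\]
This proves the formula. Computing $\kappa$ is NP-hard (Garey et al., 1976).
\end{proof}

For $n=1$ the construction has four categories for each variable. Conditions (i) and (ii) hold, yet the identified set is $[-1/22,1/22]$.

\subsubsection{Estimation under Mechanism III}

Let $Y$ be bounded and $P$ interior. Put
\[
\alpha=1/\pi_A(X),\qquad \beta=1/\rho_A(Y),\qquad g=(2A-1)\alpha/e_A(X).
\]
Suppose that there are bounded functions $b=b(A,W)$ and $c=c(A,X)$ with
\begin{equation}\label{eq:bridges}
E(b\mid A,X)=\delta(X),\qquad E\{R^X(gY-c)\mid A,Y\}=0 .
\end{equation}
The second equation says that $E_a(c/g\mid Y)=Y$ in each arm. Thus \eqref{eq:bridges} asks for exact bridges in (i) and (ii). For $\eta=(\alpha,\beta,\mu,g,b,c)$, define the observed quantity
\[
\varphi(\eta)=R^X\alpha\delta+(1-R^X\alpha)b+R^Xg\,(R^Y\beta Y-\mu_A)+R^Xc\,(1-R^Y\beta).
\]
We use cross-fitting (Chernozhukov et al., 2018). Split $n$ independent observations into a fixed number of folds of nearly equal size. Let $\hat\tau$ be the sample mean of $\varphi(\hat\eta)$, where for each observation $\hat\eta$ is fitted on the other folds.

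\begin{theorem}\label{thm:est}
Under these conditions the following hold.
\begin{itemize}
\item[(a)] For any bounded working functions $\tilde\eta$, with $\tilde\delta=\tilde\mu_1-\tilde\mu_0$,
\begin{equation}\label{eq:bias}
\begin{split}
E\varphi(\tilde\eta)-\tau={}&E\big[R^X(\tilde\alpha-\alpha)\{\tilde\delta-E(\tilde b\mid A,X)\}\big]
-E\big[R^X(\tilde g-g)(\tilde\mu_A-\mu_A)\big]\\
&+E\big[R^Y(\tilde\beta-\beta)\,E\{R^X(\tilde gY-\tilde c)\mid A,Y\}\big].
\end{split}
\end{equation}
Hence there is no bias if, in each of the three terms, one of the two errors is zero.
\item[(b)] Suppose that $\hat\eta$ is uniformly bounded and $L^2$-consistent for $\eta$, and that the three terms in \eqref{eq:bias} at $\hat\eta$ are $o_P(n^{-1/2})$. Then $\sqrt n(\hat\tau-\tau)$ converges in law to $N(0,\operatorname{Var}\varphi(\eta))$.
\item[(c)] Suppose also that both completeness conditions of Ria et al.\ (2026, Theorem 3) hold. Choose $b$ to minimize $\operatorname{Var}\varphi(\eta)$ among the bridges $b+k_A(1-R^Y\beta)$, with $k_0,k_1\in\mathbb R$. Then $\varphi(\eta)-\tau$ is the efficient influence function.
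\end{itemize}
\end{theorem}

\begin{proof}
Put $\xi=1-R^X\alpha$ and $\omega=1-R^Y\beta$. Given $(A,X,Y)$, they are independent with mean zero.

(a) The four summands of $\varphi(\tilde\eta)$ have means, in order,
\begin{gather*}
E\tilde\delta+E\{R^X(\tilde\alpha-\alpha)\tilde\delta\},\qquad -E\{R^X(\tilde\alpha-\alpha)\tilde b\},\\
E\{R^XR^Y(\tilde\beta-\beta)\tilde gY\}-E\{R^X\tilde g(\tilde\mu_A-\mu_A)\},\qquad -E\{R^XR^Y(\tilde\beta-\beta)\tilde c\}.
\end{gather*}
Add them and use $E\tilde\delta-\tau=E\{R^Xg(\tilde\mu_A-\mu_A)\}$. Equation~\eqref{eq:bias} follows because $R^X$ is independent of $W$ given $(A,X)$, and $R^Y$ is independent of $(X,R^X)$ given $(A,Y)$.

(b) The map $\eta\mapsto\varphi(\eta)$ is Lipschitz in $L^2$ on uniformly bounded sets. Conditional on the training folds, the average of $\varphi(\hat\eta)-\varphi(\eta)$ over a fold thus has variance $o_P(n^{-1})$. By (a) its mean is $o_P(n^{-1/2})$. Chebyshev's inequality and the central limit theorem give the result.

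(c) We show that $\varphi(\eta)-\tau$ represents the pathwise derivative of $\tau$ and lies in the observed-data tangent space. That space is generated by submodels $P_t$ that perturb the density of $(A,X,Y)$ relative to $P$, and the functions $\pi$ and $\rho$, linearly in bounded directions. Their full-data scores are sums of a centered function of $(A,X,Y)$, a term $\xi\,\ell_1(A,X)$ and a term $\omega\,\ell_2(A,Y)$.

The proof of (a) did not use \eqref{eq:bridges}, so we may apply it with true law $P_t$ and working functions $\eta$. By \eqref{eq:bridges} at $P$, both errors in each term are $O(t)$. Thus $E_{P_t}\varphi(\eta)-\tau(P_t)=O(t^2)$, and $\varphi(\eta)-\tau$ represents the derivative.

Solving for one response pattern at a time, starting with $(0,0)$, we can write any square-integrable function of the observed data as
\[
d=(1-\xi)(1-\omega)\,d_0(A,X,Y)+\xi(1-\omega)\,d_1(A,Y)+(1-\xi)\omega\,d_2(A,X)+\xi\omega\,d_3(A),
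\]
with square-integrable $d_j$. Suppose that $d$ is centered and orthogonal to all the scores. The first kind of score gives $d_0=0$. The other two then give $E(d_1\mid A,X)=0$ and $E(d_2\mid A,Y)=0$, so $d_1=d_2=0$ by completeness. Conversely, every $k_A\xi\omega$ is orthogonal to all the scores. These functions therefore form the orthogonal complement of the tangent space.

Replacing $b$ by $b+k_A\omega$ preserves \eqref{eq:bridges} and adds $k_A\xi\omega$ to $\varphi$. At the minimum variance, $\varphi(\eta)-\tau$ is orthogonal to the complement, so it lies in the tangent space.
\end{proof}

Parts (a) and (b) do not use completeness. When the ATE is identified, $\hat\eta$ may converge to the nuisance functions of any compatible interior law satisfying \eqref{eq:bridges}, since all such laws have the same ATE.

\subsection{Natural Direct and Indirect Effects}

Now $S=(A,M)$, and $\psi$ is one of the effects in Table~\ref{tab:f}.

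\subsubsection{Identification under Mechanisms IV--VI}

Let $\cF$ be the set of arrays obtained from Table~\ref{tab:f} by replacing each $\mu_s$ with $\mu_s+K_sv_s$, for $v\in\cV$. Under Mechanisms IV and V it has one element. For $f\in\cF$, compute $\bar f_a$ as in \eqref{eq:psi}, always with the weights of $P$. For $h\in\cH$, put
\[
h_a=\sum_m h_{am},\qquad D_a=\sum_m h_{am}(f_{am}-\bar f_a),\qquad \Delta_a=\frac{D_a}{e_a+h_a}.
\]
Thus $\Delta_a$ is the change in $\bar f_a$ caused by the change in the conditional law of the mediator.

\begin{theorem}\label{thm:med}
Under each of Mechanisms IV--VI, $\psi$ is identified if and only if
\begin{itemize}
\item[(a)] $E(\bar f_0+\bar f_1)$ is the same for all $f\in\cF$;
\item[(b)] $f_{am}+\bar f_{1-a}\perp\cH_{am}$ for all $a$, $m$ and $f\in\cF$;
\item[(c)] for all $a$, $f\in\cF$ and $h\in\cH$,
\[
E\big\{(e_{1-a}+h_{1-a})\Delta_a\ \big|\ h_a(X)/e_a(X)\big\}=0 .
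\]
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:laws}, the compatible values of $\psi$ are
\[
E\Big\{(1+h_0+h_1)\sum_a(\bar f_a+\Delta_a)\Big\},\qquad (h,f)\in\cH\times\cF .
\]
We have $|\Delta_a|\le2\max_m|f_{am}|$, so all terms are integrable in either class. Using $1+h_0+h_1=(e_a+h_a)+(e_{1-a}+h_{1-a})$, we can rewrite this value as
\begin{equation}\label{eq:med}
E(\bar f_0+\bar f_1)+\sum_{a,m}E\{h_{am}(f_{am}+\bar f_{1-a})\}+\sum_aE\{(e_{1-a}+h_{1-a})\Delta_a\}.
\end{equation}
This proves sufficiency.

Conversely, suppose that \eqref{eq:med} is constant. Taking $h=0$ gives (a). We prove (c) for $a=0$; the other case is symmetric. Fix $f$ and $h$, and replace every $h_{0m}$ by $th_{0m}$, with $0\le t\le1$. Apart from
\[
\Gamma(t)=E\Big\{(e_1+h_1)\frac{tD_0}{e_0+th_0}\Big\},
\]
every term of \eqref{eq:med} is affine in $t$. Hence $\Gamma$ is affine too. Since $\Gamma(0)=0$, the ratio $\Gamma(t)/t$ is constant. Put
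\[
Z=\frac{h_0}{2e_0+h_0},\qquad J=\frac{(e_1+h_1)D_0}{2e_0+h_0}.
\]
From $h_{0m}>-e_{0m}$ we get $\sum_m|h_{0m}|\le2e_0+h_0$. Therefore
\begin{equation}\label{eq:dom}
|Z|\le1,\qquad |J|\le2(e_1+h_1)\max_m|f_{0m}|,
\end{equation}
and the last bound is integrable. For $0<t<1$,
\[
\frac{\Gamma(t)}{2t}=E\Big\{\frac{J}{1+(2t-1)Z}\Big\}=\sum_{k\ge0}(1-2t)^kE(JZ^k).
\]
It follows that $E(JZ^k)=0$ for all $k\ge1$. The finite signed measure $B\mapsto E\{JZ\,1(Z\in B)\}$ on $[-1,1]$ has all moments zero, so it vanishes by the Weierstrass theorem. Consequently, for every bounded measurable $\phi$,
\begin{equation}\label{eq:off}
E\{J\phi(Z)\,1(Z\ne0)\}=0 .
\end{equation}

It remains to remove the indicator. Apply \eqref{eq:off} with $h_{0m}$ replaced by $r_mh_{0m}$, where $0<r_m<1$, and call the resulting variables $Z_r$ and $J_r$. If the numbers $h_{0m}(x)$ are not all zero, the equation $\sum_mr_mh_{0m}(x)=0$ defines a Lebesgue null set of $r$. By Fubini's theorem, for almost every $r$, the event $Z_r=0$ almost surely forces all $h_{0m}(X)=0$, and hence $J_r=0$. For these $r$ we have $E\{J_r\phi(Z_r)\}=0$.

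Take $\phi$ continuous and let $r\to(1,\dots,1)$ through such values. The bound \eqref{eq:dom} does not depend on $r$, so dominated convergence gives $E\{J\phi(Z)\}=0$. Thus $E(J\mid Z)=0$. Now $Z$ is a one-to-one function of $h_0/e_0$, and
\[
J=(e_1+h_1)\Delta_0\,(1+Z)/2,\qquad 1+Z>0 .
\]
This proves (c). The last sum in \eqref{eq:med} therefore vanishes, and varying one $h_{am}$ at a time gives (b).
\end{proof}

For finitely valued $X$ and $Y$, condition (c) is a finite test. Group together the values $x$ whose linear forms $h\mapsto h_a(x)/e_a(x)$ coincide on $\cH$. The level sets of $h_a/e_a$ are always unions of groups, and for a dense set of $h$ they are the groups themselves. So (c) holds exactly when, for every group $G$ and all $h$ and $f$,
\[
\sum_{x\in G}P(X=x)\{e_{1-a}(x)+h_{1-a}(x)\}\frac{D_a(x)}{e_a(x)}=0 .
\]
This expression is separately affine in $f$ and in the perturbation of each arm, so it can be checked on affine bases.

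For many continuous confounders the criterion has a closed form. Call $P$ \emph{locally incomplete} if, for each $s$ and each set $B$ with $P(X\in B)>0$, there is a bounded $h\ne0$ that vanishes off $B$ and satisfies $E_s\{h(X)\mid W\}=0$. Two common situations have this property.
\begin{itemize}
\item The outcome is finitely valued and $X$ is atomless. The equation then imposes finitely many linear constraints on an infinite-dimensional space.
\item The law of $W$ given $S=s$ and $X$ depends only on a statistic $\phi_s(X)$, given which $X$ is atomless. A linear index of two or more confounders with a joint density is an example. Take a Borel injection $\iota$ into $[0,1]$ and put $h=1_B\,[\iota(X)-E\{\iota(X)\mid\phi_s(X),1_B\}]$. This function has conditional mean zero given $\phi_s(X)$, and it is nonzero by atomlessness.
\end{itemize}

\begin{corollary}\label{cor:local}
Suppose that $P$ is locally incomplete, $\pi<1$, and $M$ takes at least two values. Under each of Mechanisms IV--VI:
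\begin{itemize}
\item[(1)] The NIE is identified if and only if the regressions $\mu_{1m}$ are identified and do not depend on $m$. In particular, an identified NIE is zero.
\item[(2)] The NDE is identified if and only if all the regressions $\mu_s$ are identified, the difference $\mu_{1m}-\mu_{0m}$ does not depend on $m$, and this difference is orthogonal to every $\cH_s$.
\end{itemize}
Here $\mu_s$ is identified exactly when $K_s$ vanishes on $\cV_s$.
\end{corollary}

\begin{proof}
We claim that (c) holds exactly when $f_{am}=\bar f_a$ for all $a$, $m$ and $f\in\cF$. This equality gives $\Delta_a=0$, and so implies (c).

If the equality fails, choose a set $B$ of positive probability on which $f_{am}-\bar f_a$ has a constant strict sign and $e_{am}(1-\pi_{am})$ is bounded away from zero. After scaling, local incompleteness gives a nonzero bounded $h_{am}\in\cH_{am}$ supported on $B$. Set all other components of $h$ to zero. Multiplying (c) by the bounded variable $h_a/e_a$ and taking expectations would give
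\[
E\Big\{\frac{e_{1-a}\,h_{am}^2\,(f_{am}-\bar f_a)}{e_a(e_a+h_{am})}\Big\}=0,
\]
which is impossible. This proves the claim.

Changing a single $v_s$ changes the array at only one value of $m$. By the claim, (c) therefore holds exactly when the true array does not depend on $m$ and $K_s$ vanishes on $\cV_s$ for every $\mu_s$ that enters the array. In that case $\cF$ has one element, (a) holds, and (b) says that $\bar f_0+\bar f_1\perp\cH_s$ for all $s$. This sum is zero for the NIE and is $\mu_{1m}-\mu_{0m}$ for the NDE.
\end{proof}

\subsubsection{Sharp Bounds under Mechanisms IV--VI}

Corollary~\ref{cor:local} shows that bounds are needed for a finitely valued outcome and an atomless confounder. The identified set is again an interval, by scaling $(h,v)$ to zero. Although \eqref{eq:med} is nonlinear, its extremes can be written through finite-dimensional convex problems. The use of atomlessness to close a duality gap goes back to Aumann and Perles (1965).

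Let $Y$ be finitely valued, and define
\begin{align*}
\nu(dx)&=P(X\in dx,R^X=1), & o_s(x)&=P(S=s\mid X=x,R^X=1),\\
t_s(x)&=\big(P(W=w\mid S=s,X=x)\big)_w, & d_s&=\big(P(S=s,R^X=0,W=w)\big)_w .
\end{align*}
The proof of Theorem~\ref{thm:laws} shows that the observed law determines all four. It also determines $\cF$. Under Mechanism VI, $\cF$ is the polytope obtained from the regressions $E(R^Y\beta Y\mid S=s,X,R^X=1)$ as $\beta$ ranges over the second polytope in \eqref{eq:poly}. For a positive vector $p=(p_s)$, put
\[
F_f(x,p)=\Big(\sum_sp_s\Big)\sum_{a}\frac{\sum_mp_{am}f_{am}(x)}{\sum_mp_{am}} .
\]

\begin{theorem}\label{thm:bounds}
Suppose that $Y$ is finitely valued, $X$ is atomless and $\pi<1$. Under each of Mechanisms IV--VI, the supremum of the identified set of $\psi$ is
\[
\max_{f}\ \min_{\lambda}\ \bigg[\sum_s\lambda_s^\top d_s+\int\sup_{q\ge0}\Big\{F_f\big(x,o(x)+q\big)-\sum_sq_s\,\lambda_s^\top t_s(x)\Big\}\,\nu(dx)\bigg].
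\]
Here $f$ runs over the finitely many vertices of $\cF$, $\lambda$ has one real coordinate for each pair $(s,w)$, and the expression in brackets is convex in $\lambda$. The infimum is obtained by applying the formula to $-\cF$ and changing the sign.
\end{theorem}

\begin{proof}
Set $q_s\,d\nu=\{e_s(1-\pi_s)+h_s\}\,dP$. Call $q\ge0$ admissible if it is $\nu$-integrable and, in class (C2), each $q_s/o_s$ is bounded. By Theorem~\ref{thm:laws}, the compatible values are $I(q)=\int F_f(x,o+q)\,d\nu$, where $f\in\cF$ and $q$ is admissible with
\[
N(q):=\Big(\int q_st_s\,d\nu\Big)_s=d .
\]
For fixed $q$ the value is linear in $f$, so it suffices to consider a fixed vertex $f$.

Lyapunov's convexity theorem states that, for an atomless finite measure $\nu$, an integrable vector function $k$ and $\theta\in[0,1]$, some set $B$ satisfies $\int_Bk\,d\nu=\theta\int k\,d\nu$. Apply it to the difference between the integrands of $(N,I)$ at admissible $q$ and $q'$. The admissible function $q1_B+q'1_{B^c}$ then shows that the set of pairs $(N(q),I(q))$ is convex. Hence
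\[
U(d')=\sup\{I(q):N(q)=d'\}
\]
is concave on the convex cone $C$ of values of $N$. It is finite, because $|F_f(x,p)|$ is at most a constant times $\sum_sp_s$, and $d'$ fixes the total mass of $q$.

The point $d$ lies in the relative interior of $C$. Otherwise some linear form $\lambda$ would be nonnegative on $C$, zero at $d$, and not identically zero on $C$. Nonnegativity gives $\lambda_s^\top t_s\ge0$ almost everywhere for each $s$. The true $q$ is strictly positive because $\pi<1$. So $\lambda^\top d=0$ forces every $\lambda_s^\top t_s=0$, a contradiction.

Thus $U$ has a supergradient at $d$. The inequality
\[
U(d)\le\lambda^\top d+\sup_q\{I(q)-\lambda^\top N(q)\}
\]
holds for every $\lambda$, with equality at that supergradient.

Finally, the supremum may be taken inside the integral. Enumerate a dense set of nonnegative vectors $\zeta^1=0,\zeta^2,\dots$. At each $x$, choose the best of the vectors $(o_s(x)\zeta^j_s)_s$ with $j\le k$. This defines an admissible $q$. Since $o_s>0$ and $F_f$ is continuous in $p$, its integrand increases to the pointwise supremum as $k\to\infty$, and monotone convergence applies. Convexity in $\lambda$ holds because the integrand is a supremum of affine functions.
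\end{proof}

\section{Examples}

The following examples use Assumption~\ref{a3}, under which both variables are self-censored.

\subsection{Examples for the ATE}

\begin{example}[Completeness fails in both directions]
Let $X$ be uniform on $[-1,1]$, and let $Y(a)=\theta_a+\varepsilon_a$. Given $X=x$, let $\varepsilon_a$ have density $(1+\gamma_axz)/2$ for $z\in[-1,1]$, where $0<|\gamma_a|<1$. Take any propensity score and response probabilities that make the law interior.

Under $E_a$, every conditional mean given $X$ is affine in $X$. Also,
\[
E_a(Y-\theta_a\mid X)=\gamma_aX/3,\qquad E_a(X\mid Y)=\gamma_a(Y-\theta_a)/3 .
\]
So $\delta$ and every $K_av$ have bounded bridges in both arms, and $y$ has a bounded bridge in each arm. By Lemma~\ref{lem:bridge} and Theorem~\ref{thm:ate}, the ATE is identified in both classes. The competing laws are not required to have this parametric form.

For small $t$, however, $h=t(3x^2-1)$ lies in $\cH_a$ and $v=t\{3(y-\theta_a)^2-1\}$ lies in $\cV_a$, with $(K_av)(x)=4t\gamma_ax/15$. Both completeness conditions fail in both arms. Neither the law of $X$ nor the conditional effect $\delta$ is identified. This reverses the situation studied by Zuo and Yang (2026), where the conditional effect is identified and its average generally is not.
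\end{example}

\begin{example}[Rank-preserving treatment]
Work in class (C2) with an interior law. Suppose that $Y(1)$ is a strictly increasing function of $Y(0)$. The space $\cB_a$ is generated by conditional means of bounded functions of $Y(a)$, since $b(Y)$ and $R^Yb(Y)/\rho_a(Y)$ have the same conditional mean. Hence $\cB_0=\cB_1$. By truncation, $\mu_a$ and $K_av$ lie in $\cB_a$, so (i) and (iii) hold. The ATE is therefore identified exactly when (ii) holds.

For (ii), it suffices that in each arm some integrable function of $X$ has a nonconstant affine regression on $Y(a)$. The confounder may have any dimension. If instead $X$ is finitely valued and $Y$ is unbounded, (ii) fails, because $\cC_a$ contains only bounded functions. This is a nonparametric counterpart of Scenario B of Ria et al.\ (2026).
\end{example}

\subsection{An Example for the Mediation Effects}

\begin{example}[Condition (c) cannot be omitted]
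Let $X$ be uniform on $\{1,2,3\}$ and independent of $S$. Let $Y$ be binary with $0<\mu_s<1$ and $\mu_s(1)=\mu_s(2)\ne\mu_s(3)$ for every $s$, and put $\pi=\rho=1/2$. Then $\cV=\{0\}$, and each $\cH_s$ is a segment in the direction $(1,-1,0)$. Completeness fails, while conditions (a) and (b) of Theorem~\ref{thm:med} hold.

When only $h_{am}$ is nonzero, $h_a/e_a$ separates the three values of $X$. Condition (c) then requires $f_{am}(1)=\bar f_a(1)$. Conversely, these equalities make every $\Delta_a$ zero. The NIE is therefore identified exactly when $\mu_{1m}(1)$ does not depend on $m$. It can then be nonzero, through mediation at $X=3$.
\end{example}

\section{Discussion}

Theorems~\ref{thm:ate} and~\ref{thm:med} replace completeness, in all six models of Ria et al.\ (2026), with the weakest conditions that identify the causal effects. The average and mediation effects behave quite differently. The ATE can remain identified when the data leave both the confounder distribution and the outcome regression undetermined. In contrast, a nonzero NIE is never identified in the setting of Corollary~\ref{cor:local}, which includes a binary outcome with a continuous confounder that may be missing at every value. A point estimate of the NIE in that setting rests on additional modelling assumptions, and Theorem~\ref{thm:bounds} states what can be learned without them.

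The results have limits. The mechanism is taken as known, the mediator is finitely valued, and a vector confounder has a single response indicator. The criteria are restrictions on the law, and they need not hold in a given study. Theorem~\ref{thm:est} assumes exact bridges and rate conditions on the nuisance estimators, and we have not studied its finite-sample behavior. Semiparametric estimation of the mediation effects, and confidence intervals for their sharp bounds, remain open.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Aumann, R.~J. and Perles, M. (1965). A variational problem arising in economics. \emph{Journal of Mathematical Analysis and Applications}, 11, 488--503.

Chen, H., Simchi-Levi, D., and Xiong, R. (2026). AI-generated measurements for identification and inference with missing data: A weak shadow variable approach. arXiv:2602.16061.

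Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21, C1--C68.

Ding, P. and Geng, Z. (2014). Identifiability of subgroup causal effects in randomized experiments with nonignorable missing covariates. \emph{Statistics in Medicine}, 33, 1121--1133.

Garey, M.~R., Johnson, D.~S., and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. \emph{Theoretical Computer Science}, 1, 237--267.

Imai, K., Keele, L., and Yamamoto, T. (2010). Identification, inference and sensitivity analysis for causal mediation effects. \emph{Statistical Science}, 25, 51--71.

Li, W., Miao, W., and Tchetgen Tchetgen, E. (2023). Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. \emph{Journal of the Royal Statistical Society, Series B}, 85. arXiv:2110.05776.

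Li, Y., Miao, W., Shpitser, I., and Tchetgen Tchetgen, E.~J. (2023). A self-censoring model for multivariate nonignorable nonmonotone missing data. \emph{Biometrics}, 79. arXiv:2207.08535.

Pearl, J. (2001). Direct and indirect effects. \emph{Proceedings of the Seventeenth Conference on Uncertainty in Artificial Intelligence}, 411--420.

Pe\~na, J.~M. (2025). Bounds and sensitivity analysis of the causal effect under outcome-independent MNAR confounding. \emph{Proceedings of Machine Learning Research}, 275, 693--703.

Ria, F.~R., Islam, T., and Latif, M.~A.~H.~M. (2026). Identification and estimation of causal estimands with missing not at random data. arXiv:2609.20113.

Rohn, J. (2000). Computing the norm $\|A\|_{\infty,1}$ is NP-hard. \emph{Linear and Multilinear Algebra}, 47, 195--204.

Severini, T.~A. and Tripathi, G. (2006). Some identification issues in nonparametric linear models with endogenous regressors. \emph{Econometric Theory}, 22, 258--278.

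Shan, J., Li, W., and Ai, C. (2024). Efficient nonparametric inference for mediation analysis with nonignorable missing confounders. arXiv:2402.05384.

Sun, Z. and Liu, L. (2021). Semiparametric inference of causal effect with nonignorable missing confounders. \emph{Statistica Sinica}, 31, 1669--1688.

Yang, S., Wang, L., and Ding, P. (2019). Causal inference with confounders missing not at random. \emph{Biometrika}, 106, 875--888.

Zuo, S., Ghosh, D., Ding, P., and Yang, F. (2025). Mediation analysis with the mediator and outcome missing not at random. \emph{Journal of the American Statistical Association}, 120. arXiv:2212.05577.

Zuo, S. and Yang, F. (2026). Identification and estimation of the conditional average treatment effect with nonignorable missing covariates, treatment, and outcome. arXiv:2602.19378 (also listed with Y.~Wang as coauthor).

\endgroup
\end{document}
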